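# The Barrier That Copycats Cannot Smash: Coupled Binary Perceptrons Below the Message-Passing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far cooperation can push back the poorly generalizing phase of the teacher-student binary perceptron with Gaussian patterns. We allow any fixed number of students at nonzero temperature and an arbitrary data-independent interaction between them. The cost is a convex Lipschitz term for each student, plus an optional smooth shared term. For every sample ratio below the threshold $\alpha_c\approx1.49$ of Approximate Message Passing (AMP), we prove that a phase that does no better than AMP is enclosed by an extensive free-entropy barrier. No replica ansatz is used. Local Monte Carlo dynamics started in this phase stays there for an exponential time. In the copycat model, every cooling path that ends with students better than AMP crosses a point of first-order phase coexistence. The threshold is sharp for the family: above $\alpha_c$ we construct a member, using the shared cost, whose Metropolis dynamics approaches the teacher from every initial state in linear expected time.

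---

The binary perceptron is a standard example of an inference problem with a hard phase. With $M=\alpha N$ examples, the teacher is identifiable above $\alpha_{\rm IT}\approx1.25$, while AMP finds it only above $\alpha_c\approx1.49$ [1, 2]. Simulated annealing appears to need still more examples, because it is caught in metastable states.

One remedy is to couple several copies of the system [3]. Angelini and Ricci-Tersenghi conjectured, from a study of planted coloring, that replicated annealing reaches the message-passing threshold [4]. Catania, Decelle and Seoane [5] computed the replica-symmetric phase diagram of $y$ ferromagnetically coupled perceptrons, the *copycat* model. They found that coupling bends the spinodal of the poorly generalizing phase towards smaller $\alpha$. They left open the effects of replica symmetry breaking, of many students, of other topologies and of giving the students different examples. This raises a basic question: how far can the spinodal be bent?

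The closest earlier results do not answer it. One-step replica calculations for another model indicate that glassy states persist throughout the hard phase [6]. AMP is provably optimal among first-order methods with a bounded number of iterations [7], and among polynomials of sublinear degree in the spiked Wigner model under a stability condition [8]. Glauber dynamics in that model has been related to AMP under a mixing condition [9]. Free-entropy wells have been established for tensor and sparse PCA [10]. None of these controls the Gibbs measure of coupled perceptrons up to $\alpha_c$.

In this paper we show that the bending stops at $\alpha_c$. We do not compute the free entropy. Instead we compare its values at two values of an order parameter that measures what the students know about the teacher *beyond* what AMP knows.

*Model –* The teacher $w^0$ is uniform on $\{\pm1\}^N$. The patterns $\xi^\mu\sim\mathcal N(0,I_N)$ are independent, the labels are $\sigma^\mu=\operatorname{sign}(w^0\cdot\xi^\mu)$, and $M/N\to\alpha>0$. Let $A$ be the matrix with rows $\sigma^\mu\xi^\mu/\sqrt N$. The students are the columns $w_1,\dots,w_y$ of $W\in\{\pm1\}^{N\times y}$, and their stabilities are $\Delta=AW$. Their Gibbs measure is

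$$
\mathbb G(W)\propto\pi(W)\,e^{-\mathcal E(AW)},\qquad 
\mathcal E(\Delta)=\sum_{\mu=1}^M\Big[\sum_{u=1}^yV_{\mu u}(\Delta_{\mu u})+U_\mu(\Delta_{\mu1},\dots,\Delta_{\mu y})\Big].\tag{1}
$$

We call (1) a *$(y,L)$-class* if $\pi$, $V$ and $U$ are nonrandom and satisfy the following conditions.

- The interaction $\pi$ is any probability measure on $\{\pm1\}^{N\times y}$.
- Each $V_{\mu u}$ is convex and $L$-Lipschitz.
- Each shared cost $U_\mu$ is $C^3$, with partial derivatives of orders one to three bounded by $L$.

These objects may depend on $N$, but $y$ and $L$ may not. The copycat model of [5], here with Gaussian instead of binary patterns, is

$$
V_{\mu u}(\Delta)=\beta\max(-\Delta,0),\qquad U=0,\qquad \pi(W)\propto\exp\Big(\frac\gamma y\sum_{u<u'}w_u\cdot w_{u'}\Big).\tag{2}
$$

The definition also covers any interaction graph, many-body couplings, hard constraints on Hamming distances, unequal temperatures and any assignment of examples to students.

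*Mean-field theory –* Only the Bayes-optimal theory is needed. Let $\Phi$ be the normal distribution function and $g_q(\omega)=\partial_\omega\log\Phi(\omega/\sqrt{1-q})$. Let $(\omega_q)_{q\le1}$ be a Brownian motion conditioned on $\omega_1>0$. Let $(h_r)_{r\ge0}$ be a Brownian motion whose drift $w$ is a uniform sign. Define

$$
\phi(q)=\mathbb E\,g_q(\omega_q)^2,\qquad\psi(r)=\mathbb E\tanh^2h_r,\qquad \alpha_c=\max_{r>0}\frac r{\phi(\psi(r))}.
$$

State evolution is the recursion $q_0=0$, $r_{t+1}=\alpha\phi(q_t)$, $q_{t+1}=\psi(r_{t+1})$. AMP starts from $m^0=0$, $\omega^0=0$ and iterates

$$
\begin{aligned}
g^t&=g_{q_t}(\omega^t),& h^{t+1}&=A^\top g^t+r_{t+1}m^t,\\
m^{t+1}&=\tanh h^{t+1},& \omega^{t+1}&=Am^{t+1}-(1-q_{t+1})g^t .
\end{aligned}\tag{3}
$$

For $\alpha>\alpha_c$ we have $q_t\to1$. For $\alpha<\alpha_c$ the recursion converges to a point $(q_*,r_*)$ with $q_*<1$. The overlap of $\operatorname{sign}(m^t)$ with the teacher then tends to $R_*=\operatorname{erf}\sqrt{r_*/2}<1$. Appendix A proves that this fixed point is strictly stable:

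$$
\lambda:=\alpha\,\phi'(q_*)\,\psi'(r_*)<1\qquad\text{for every }\alpha<\alpha_c.\tag{4}
$$

Our order parameter is the *excess overlap* after $k$ iterations,

$$
\chi_u(W)=\frac1N\,w_u\cdot(w^0-m^k),\qquad|\chi|=\max_u|\chi_u|.
$$

*Results –* We write "w.h.p." for "with probability tending to one as $N\to\infty$".

**Theorem 1 (the barrier).** *Fix $\alpha<\alpha_c$, $y$, $L$ and $0<c<\frac12(1-\sqrt\lambda)^2$. There is $\delta_0=\delta_0(\alpha,y,L,c)>0$ with the following property. For every $\delta\in(0,\delta_0)$, every sufficiently large fixed $k$ and every sequence of $(y,L)$-classes, w.h.p. $\mathbb G(|\chi|<\delta)>0$ and*

$$
\mathbb G\big(\delta\le|\chi|\le\delta_0\big)\;\le\;e^{-c\delta^2N}\;\mathbb G\big(|\chi|<\delta\big).\tag{5}
$$

Thus $\chi=0$ is always a strict local maximum of the constrained free entropy. The bound on its curvature depends only on $\alpha$, and the width $\delta_0$ does not depend on the interaction. Call $\mathcal P=\{|\chi|<\delta\}$ the *poor phase*.

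**Corollary 2.** *In the setting of Theorem 1, the following hold w.h.p.*

*(i) No spinodal. In $\mathcal P$, every student has teacher overlap at most $R_*+2\delta$. Take a Markov chain that preserves $\mathbb G$ and changes $|\chi|$ by less than $\delta_0-\delta$ per step. Started from $\mathbb G(\cdot\,|\,\mathcal P)$, it leaves $\mathcal P$ within $e^{c\delta^2N/2}$ steps with probability at most $e^{-c\delta^2N/2}$.*

*(ii) First-order transition. In model (2), fix a continuous path $(\beta_s,\gamma_s)$, $s\in[0,1]$, with $\beta_0=0$ and $0\le\beta_s\le L$. The shell $\{\delta\le|\chi|\le\delta_0\}$ has weight at most $e^{-c\delta^2N/2}$ along the whole path. Suppose that at $s=1$, with Gibbs probability at least $2/3$, some student has overlap above $R_*+2\delta$. Then at some point of the path, $\mathcal P$ and $\{|\chi|>\delta_0\}$ each have weight $\frac12-o(1)$.*

*(iii) Tempering. Run single-flip simulated tempering on $e^{o(N)}$ points of such a path, including $s=0$, with equal stationary weight on each point. Start it from the data-independent equilibrium at $s=0$. With probability $1-o(1)$ it stays in $\mathcal P$ for $e^{c\delta^2N/4}$ steps.*

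Part (i) covers Metropolis and heat-bath dynamics. It also covers parallel tempering with a fixed number of temperatures, since exchanging students preserves $|\chi|$.

**Theorem 3 (sharpness).** *For every $\alpha>\alpha_c$ and $\epsilon>0$ there are $y$, $L$ and a sequence of $(y,L)$-classes for which the following holds w.h.p. From every initial configuration, single-flip Metropolis dynamics produces a student with overlap at least $1-\epsilon$ in $O(N)$ expected steps.*

The proof of Theorem 1 has three steps.

1. We condition on the AMP iterates, following Bolthausen [11]. What remains of the teacher is a rank-one perturbation of a Gaussian matrix (Appendix B).
2. Students with $|\chi|=\delta$ feel this perturbation only weakly. By Lindeberg's method [12], its two factors can be replaced by Gaussian vectors at a free-entropy cost $o(\delta^2)$ per site (Appendix C). This removes the discreteness of the teacher, which is what makes it identifiable in the hard phase.
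3. When $\lambda<1$, the Gaussian remainder cannot be recovered from the matrix. Correlating with it costs a free entropy of order $\delta^2$ per site (Appendix D).

The third step uses Gordon's inequality to bound a Hessian of Thouless–Anderson–Palmer type, in the spirit of [13]. It is also related to quiet planting with a negative spike [14]. Appendix E assembles the proof, and Appendix F proves Theorem 3.

*Discussion –* Within the family (1), $\alpha_c$ is the exact limit to which poorly generalizing traps can be pushed back. Below it, no fixed number of students, no topology and no division of the examples removes the poor phase. This holds whatever the pattern of replica symmetry breaking inside that phase.

The results have definite limits. The patterns are Gaussian, and $y$ and $\beta$ stay fixed as $N\to\infty$. Among the costs $(-\Delta)^\nu\Theta(-\Delta)$ we cover $\nu=1$, the case studied in [5]. A barrier for the Gibbs measure need not confine a quench that remains extensively out of equilibrium, and we make no claim about such runs. Finally, Theorem 3 uses a designed interaction and a shared cost. It does not show that the spinodal of model (2) itself reaches $\alpha_c$.

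## Appendix A: Stability of the Bayes-optimal fixed point

Let $f(r)=\phi(\psi(r))$ and $\varepsilon(r)=1-\psi(r)$, and let $Z$ be standard normal. A change of measure and the Fourier transform of $\operatorname{sech}$ give

$$
\varepsilon(r)=e^{-r/2}\,\mathbb E\operatorname{sech}(\sqrt rZ)=\frac12\int e^{-r(1+x^2)/2}\operatorname{sech}(\pi x/2)\,dx .
$$

Under the probability density proportional to this integrand, put $\mathsf s=\mathbb Ex^2$ and $\mathsf v=\operatorname{Var}(x^2/2)$. Then $\mathsf k:=-\varepsilon'/\varepsilon=(1+\mathsf s)/2$ and $\mathsf k'=-\mathsf v$. The density is $r$-strongly log-concave, so the Poincaré inequality gives $\mathsf s\le1/r$ and $\mathsf v\le\mathsf s/r$. Hence

$$
\varepsilon\le e^{-r/2},\qquad r\mathsf k\le\frac{r+1}2,\qquad \frac{\mathsf v}{\mathsf k^2}\le\frac4{(1+r)^2}\quad\text{(the last for }r\ge1).
$$

Owen's identity states that $\Phi(x)\Phi(-x)=\pi^{-1}e^{-x^2/2}I(x^2)$, where $I(t)=\int_0^1e^{-tu^2/2}(1+u^2)^{-1}du$. It gives

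$$
\phi(q)=\frac{J(q)}{\sqrt{1-q}},\qquad J(q)=\mathbb E\,j(qZ^2),\qquad j=\frac1{2I}.
$$

A decreasing density on $[0,1]$ has second moment at most $1/3$ and fourth moment at most $1/5$. Therefore $0\le j'\le j/6$ and $j''\ge-j/20$. Gaussian integration by parts yields $\mathbb E Z^2j\le\frac32J$ and $\mathbb EZ^4j\le\frac{27}4J$. Thus $0\le J'\le J/4$ and $J''\ge-0.34J$.

For $r\le2.4$,

$$
\frac{rf'}f=r\mathsf k\Big(\frac12+\varepsilon\frac{J'}J\Big)\le\frac{r+1}4\Big(1+\frac{e^{-r/2}}2\Big)<0.98 .
$$

For $r\ge2.4$ we have $\varepsilon<0.302$ and $\mathsf v/\mathsf k^2<0.347$, so

$$
\frac{f''}f=\mathsf k^2\Big(\frac14+\varepsilon^2\frac{J''}J\Big)-\mathsf v\Big(\frac12+\varepsilon\frac{J'}J\Big)\ge(0.218-0.200)\,\mathsf k^2>0 .
$$

So $f-rf'$ is positive up to $2.4$ and strictly decreasing afterwards. Since $r/f\to0$ at infinity, $f-rf'$ has exactly one zero $r_c$, the maximizer of $r/f$. For $\alpha<\alpha_c$, the smallest solution of $r=\alpha f(r)$ satisfies $r_*<r_c$. Hence $\lambda=r_*f'(r_*)/f(r_*)<1$, which is (4). In particular, state evolution converges geometrically.

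## Appendix B: Conditioning on Approximate Message Passing

In Appendices B–E we assume $\alpha<\alpha_c$. Constants $C$ depend only on $\alpha,y,L$, and $o(\cdot)$ refers to $N\to\infty$ with all other parameters fixed. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $|\cdot|$ is the maximum norm on $\mathbb R^y$. We write $\Pi_v$ for the projector onto $v^\perp$, and $G$ for an $M\times N$ matrix with independent $\mathcal N(0,1/N)$ entries.

### 1. State evolution

Let $z=Aw^0$, so that $A$ has the law of $zw^{0\top}/N+G\Pi_{w^0}$. The state evolution theorem for Lipschitz nonlinearities [15] gives the following. For fixed $k$, the empirical laws of

$$
(w_i^0,h_i^1,\dots,h_i^k)_{i\le N}\qquad\text{and}\qquad(z_\mu,\omega^1_\mu,\dots,\omega_\mu^k)_{\mu\le M}\tag{B1}
$$

converge in probability, in the Wasserstein distance $W_2$, to the laws of $(w,h_{r_1},\dots,h_{r_k})$ and $(\omega_1,\omega_{q_1},\dots,\omega_{q_k})$.

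The covariances take this Brownian form because $m_r=\tanh h_r$ and $g_q(\omega_q)$ are martingales. Their quadratic variations give $\psi'=\mathbb E(1-m_r^2)^2$ and $\phi'=\mathbb E\,g_q'(\omega_q)^2$. Their increments are orthogonal and nonzero, so the limiting Gram matrices of $(m^t)_{1\le t\le k}$ and $(g^t)_{t<k}$ are invertible.

### 2. The residual teacher

Let $P$ project onto $\{g^0,\dots,g^{k-1}\}^\perp$, and $Q$ onto $\{m^1,\dots,m^k\}^\perp$. By (3), the matrix $A_0=A(I-Q)+(I-P)AQ$ is a function of the iterates. Put

$$
\rho=1-q_k,\qquad v=w^0-m^k,\qquad\zeta=z-\omega^k-\rho g^k,\qquad B=G\Pi_v+\frac{\zeta v^\top}{\|v\|^2}.
$$

Given the arrays (B1), $A$ is a Gaussian matrix conditioned on linear constraints [11]. With $\tilde v=Qw^0$ and $G$ independent of the arrays, we may therefore write

$$
A=A_0+PG\Pi_{\tilde v}Q+PA\tilde v\,\tilde v^\top/\|\tilde v\|^2 .
$$

State evolution gives $\|\tilde v-v\|=o(\sqrt N)$. Also $Av=\zeta+\rho(g^k-g^{k-1})$. Hence, w.h.p.,

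$$
\|A-A_0-PBQ\|_{\rm op}\le C\sqrt{r_{k+1}-r_k}.\tag{B2}
$$

We now replace the arrays (B1) by two independent i.i.d. samples from their limiting laws. To do so, draw such samples and reorder each by a uniformly chosen optimal matching with the corresponding true array. The true arrays are jointly invariant in law under permutations of sites and of examples. The reordered samples are therefore still independent and i.i.d., and they lie within $o(\sqrt N)$ of the true arrays. Define $A_0,P,Q,v,\zeta$ from the samples by the same formulas. Then (B2) still holds, and $\chi=W^\top v/N$ up to $o(1)$, uniformly in $W$.

Let $\mathcal F$ be generated by the sampled $h^t$ and $\omega^t$. It determines $A_0$, $P$ and $Q$. Given $\mathcal F$, the variables $v_i$ and $\zeta_\mu$ are independent and centered, with variances

$$
d_i=1-(m_i^k)^2,\qquad \rho(1-b_\mu),\qquad\text{where } b_\mu=-\rho\,g'_{q_k}(\omega^k_\mu)\in(0,1).
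$$

They are uniformly subgaussian, because $|v_i|\le2$ and $\zeta_\mu$ is a centered truncated normal. Moreover

$$
\mathbb Ed=\rho,\qquad\lambda_k:=\alpha\,\mathbb Eb^2\,\mathbb Ed^2/\rho^2=\alpha\phi'(q_k)\psi'(r_k)\longrightarrow\lambda\quad(k\to\infty).\tag{B3}
$$

The *Gaussian model* is obtained by replacing $v_i$ and $\zeta_\mu$ with independent centered Gaussians of the same conditional variances. In both models, w.h.p.,

$$
\|v\|^2=\rho N+o(N),\qquad\|\zeta\|\le C\sqrt N,\qquad\|(I-Q)v\|+\|(I-P)\zeta\|=o(\sqrt N).\tag{B4}
$$

### 3. Geometry of the projectors

Let $\ell_\mu=1+\sqrt{N(1-P_{\mu\mu})}$ and $\ell'_i=1+\sqrt{N(1-Q_{ii})}$.

**Lemma 4.** *W.h.p., $\|Qw\|^2\ge N/C$ for all $w\in\{\pm1\}^N$, and*

$$
\min_\mu P_{\mu\mu}\ge\tfrac12,\qquad\sum_\mu\ell_\mu^2\le CkN,\qquad\sum_i\ell_i'^{\,3}\le Ck^{3/2}N .
$$

*Proof.* A coordinate of a fixed linear combination of the $m^t$ has the law of $\Xi=\int_0^{r_k}a(r)\,dm_r$, for a step function $a$. The quadratic variation of $m_r$ has rate $(1-m_r^2)^2\le1$, with mean at least $\rho^2$. So an increment $Y$ of this integral, over an interval with $\int a^2=\tau$, satisfies

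$$
\rho^2\tau\le\mathbb EY^2\le\tau,\qquad\mathbb EY^4\le3\tau^2.\tag{B5}
$$

Take $\tau=\rho^2/48$. If $\int_0^{r_k}a^2\le\tau$, then $\mathbb E\operatorname{dist}(\Xi,\{\pm1\})^2\ge\frac12$. Otherwise let $Y$ be the final increment with $\int a^2=\tau$, and let $Y'$ be a conditionally independent copy given the past. Since $\operatorname{dist}(t,2\mathbb Z)^2\ge t^2-t^4$,

$$
4\,\mathbb E\operatorname{dist}(\Xi,\{\pm1\})^2\ge\mathbb E(Y-Y')^2-\mathbb E(Y-Y')^4\ge2\rho^2\tau-48\tau^2=\rho^2\tau .
$$

The coefficients of $(I-Q)w$ lie in a compact set, and $\rho\ge1-q_*$. The uniform law of large numbers gives the first claim.

The bound on $P_{\mu\mu}$ holds because the rows are i.i.d. with a finite, invertible second-moment matrix. The next bound follows from $\operatorname{tr}(I-P)=k$. Finally, $N(1-Q_{ii})$ is at most twice the sum of squares of the $k$ normalized increments of $m^t_i$. These have bounded fourth moments by (B5). ∎

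## Appendix C: Replacing the residual teacher by a Gaussian

Fix $x\in\mathbb R^y$ with $|x|=\delta$ small, and a constant $K\ge1$. Mollify the costs at scale $\delta^3$. This preserves the class and changes all log-weights by at most $C\delta^3N$. All derivatives of the costs are now bounded. The new bounds depend on $\delta$, and we use them only in terms that vanish as $N\to\infty$.

### 1. The constrained partition function

Set $a=x/\rho$, $\theta(W)=W^\top v/(N\rho)-a$ and $X=QW$. Define

$$
\tilde X_u=\sqrt{\|X_u\|^2-N\rho a_u^2}\;\frac{X_u-a_uv}{\|X_u-a_uv\|},\qquad\tilde\Delta=A_0W+PG\tilde X+\zeta a^\top,
$$

$$
Z_x=\sum_W\pi(W)\exp\Big[-\mathcal E(\tilde\Delta)-NK\delta\sqrt{\|\theta\|^2+\delta^6}\Big].
$$

By Lemma 4, the denominators are at least $\sqrt N/C$ when $\|v\|\le3\sqrt N$. The normalization makes $\|\tilde X_u\|$ independent of $v$. This is what allows us to treat the kink of the perceptron cost.

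For a matrix $S$, write $\Delta_S=(A_0+PSQ)W$, and let $\eta=P(\zeta-Gv)$. By (B4),

$$
\|X_u-a_uv\|^2=\|X_u\|^2-N\rho a_u^2-2N\rho a_u\theta_u+o(N),
$$

and $\Delta_B=\Delta_G+\eta(a+\theta)^\top+o(\sqrt N)$. Consequently, in both models, w.h.p. and uniformly in $W$,

$$
\|\tilde\Delta-\Delta_G-\eta a^\top\|+\|\tilde\Delta-\Delta_B+\eta\theta^\top\|\le C\delta|\theta|\sqrt N+o(\sqrt N).\tag{C1}
$$

**Lemma 5.** *W.h.p., the values of $\log Z_x$ in the two models differ by at most $C(K\delta)^3k^{3/2}N$.*

To prove this, condition on $\mathcal F$ and put $f(v,\zeta)=\mathbb E_G\log Z_x$. We bound the derivatives of $f$ on $\|v\|\le3\sqrt N$. Brackets denote the Gibbs average associated with $Z_x$. The Gaussian process $\Gamma(W)=PG\tilde X(W)$ has covariance

$$
\mathbb E\,\Gamma_{\mu u}(W)\Gamma_{\mu'u'}(W')=P_{\mu\mu'}\Sigma_{uu'}(W,W'),\qquad\Sigma_{uu'}(W,W')=\tfrac1N\tilde X_u(W)\cdot\tilde X_{u'}(W').
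$$

### 2. Derivatives in the examples

The variable $\zeta_\mu$ only shifts row $\mu$ of $\tilde\Delta$, in the direction $a$. Direct differentiation gives $|\partial_{\zeta_\mu}f|\le C\delta$ and

$$
|\partial^3_{\zeta_\mu}f|\le C\delta^3\Big(1+\sum_u\mathbb E_G\langle V''_{\mu u}\rangle+\sum_u\big|\mathbb E_G\langle V'''_{\mu u}\rangle\big|\Big),
$$

where we used $V''_{\mu u}\ge0$.

Write $\Gamma=\Gamma_{\mu u}$. Row $\mu$ of $P\nabla\mathcal E$ is bounded by $C\ell_\mu$, and $1/C\le\Sigma_{uu}(W,W)\le1$. For a function $\varphi(\Gamma,W)$, Gaussian integration by parts therefore gives

$$
\Big|\,\mathbb E_G\Big\langle\frac{\Gamma\varphi}{\Sigma_{uu}(W,W)}\Big\rangle-P_{\mu\mu}\,\mathbb E_G\langle\partial_\Gamma\varphi\rangle\Big|\le C\ell_\mu\,\mathbb E_G\langle|\varphi|\rangle .
$$

The right side accounts for the derivative of the Gibbs weights. We apply this inequality three times.

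- With $\varphi=\Gamma$, it gives $\mathbb E_G\langle\Gamma^2\rangle\le C\ell_\mu^2$.
- With $\varphi=(\ell_\mu^2+\Gamma^2)^{1/2}V'_{\mu u}$, it then gives $\mathbb E_G\langle(\ell_\mu^2+\Gamma^2)^{1/2}V''_{\mu u}\rangle\le C\ell_\mu^2$.
- With $\varphi=V''_{\mu u}\ge0$, it finally gives $|\mathbb E_G\langle V'''_{\mu u}\rangle|\le C\ell_\mu^2$.

Hence

$$
|\partial^3_{\zeta_\mu}f|\le C\delta^3\ell_\mu^2.\tag{C2}
$$

### 3. Derivatives in the sites

The variable $v_i$ affects $f$ only through $\Sigma$ and the penalty. Put $\ell=\ell_i'+|v_i|$, and note that $|X_{iu}|\le\ell'_i$.

Each entry of $\Sigma$ is a smooth function of three normalized inner products. These are quadratic in $v_i$, with first derivatives $O(\delta\ell/N)$ and second derivatives $O(\delta^2/N)$. Thus

$$
|\partial_{v_i}^j\Sigma|\le C(\delta\ell)^j/N\quad(j\le3),\qquad\partial_{v_i}\Sigma_{uu}(W,W)=0 .
$$

The penalty has first derivative at most $CK\delta$, and higher derivatives $o(1)$.

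Let $F$ be a function of finitely many replicas. By Gaussian interpolation, $\partial_{v_i}\mathbb E_G\langle F\rangle$ has three kinds of terms: the explicit derivative of $F$, terms in which a derivative in $\Delta$ falls on $F$, and a bounded number of terms $\mathbb E_G\langle FT\rangle$. Up to numerical coefficients, $T$ is one of

$$
\partial_{v_i}(\text{penalty}),\qquad
\partial_{v_i}\Sigma_{uu'}(W,W')\;\nabla_u\mathcal E(W)\cdot P\nabla_{u'}\mathcal E(W'),\qquad
\partial_{v_i}\Sigma_{uu'}(W,W)\sum_\mu P_{\mu\mu}\,\partial_{\mu u}\partial_{\mu u'}\mathcal E(W).
$$

Here $W,W'$ are replicas, possibly the same one. The first derivative $\partial_{v_i}f$ is itself a sum of terms $\mathbb E_G\langle T\rangle$.

The third expression vanishes for $u=u'$. For $u\ne u'$ it involves only the shared costs $U_\mu$. So $V''$ never appears in $T$, and $|\partial^{j}_{v_i}T|\le C(K\delta\ell)^{j+1}$ for $j\le2$ and large $N$.

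As a function of $\Delta$, each $T$ has gradient of norm $O(\ell N^{-1/2})$ and Hessian of trace norm $O(\ell)$, with constants depending on $\delta$. Derivatives falling on $T$ are multiplied by $\partial_{v_i}\Sigma=O(\ell/N)$, and by at most one factor $\|\nabla\mathcal E\|=O(\sqrt N)$. These terms, and their subsequent derivatives, therefore carry a factor $1/N$. For large $N$ we conclude that

$$
|\partial^j_{v_i}f|\le C(K\delta)^j(\ell_i'+|v_i|)^j,\qquad j\le3.\tag{C3}
$$

### 4. Proof of Lemma 5

Normalize the costs by $\mathcal E(0)=0$. Multiply $f$ by a smooth cutoff that equals one for $\|v\|^2\le7N$ and zero for $\|v\|^2\ge9N$. For any mixture of original and Gaussian coordinates, the cutoff acts with exponentially small probability, so its effect is $o(1)$.

Replace the variables one at a time and expand to third order. The first two moments agree. By (C2), (C3) and Lemma 4, the conditional mean of $f$ changes in total by at most $C(K\delta)^3k^{3/2}N$.

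In both models, the Efron–Stein inequality and the first-derivative bounds give $\operatorname{Var}(f\,|\,\mathcal F)=O(N)$. The Gaussian Poincaré inequality gives $\operatorname{Var}_G\log Z_x=O(N)$. So $\log Z_x$ is w.h.p. within $o(N)$ of that conditional mean. ∎

## Appendix D: Free entropy of the Gaussian model

Take $k$ large enough that $\lambda_k\le(1+\lambda)/2$, and put $\kappa=(1-\sqrt{\lambda_k})^2$. Define

$$
D=\operatorname{diag}(d_i),\qquad\Lambda=\operatorname{diag}\Big(\frac{b_\mu}{\rho(1-b_\mu)}\Big),\qquad\bar r=\frac{\alpha\,\mathbb Eb}\rho,\qquad H=D^{-1}+B^\top\Lambda B-\bar rI .
$$

The matrix $H$ is a function of $\mathcal F$ and $B$ alone. Inside expectations, $\Lambda$ denotes one diagonal entry. The variables $1/d$ and $\Lambda$ have finite means, and $\Lambda/(1+\rho\Lambda)=b/\rho$. For $s>-1$, let $e(s)=\mathbb E[d/(1+sd)]$.

### 1. The law of the teacher given the matrix

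**Lemma 6.** *In the Gaussian model there is an event of probability $1-o(1)$ on which $H\succeq(\kappa-o(1))I$ and the density of $(B,v)$ given $\mathcal F$ is at most*

$$
e^{o(N)}\,p_G(B)\,\mathcal N(v;0,H^{-1}).\tag{D1}
$$

*Here $p_G$ is the density of $G$.*

*Proof.* **Smallest eigenvalue.** Gordon's inequality [16] states the following. Consider a min–max over compact sets of $\mathsf u\cdot G\Pi_vp$ plus a continuous function of $(p,\mathsf u)$ independent of $G$. Its lower tail is at most twice the lower tail obtained by replacing the bilinear term with

$$
\big(\|\Pi_vp\|\,\mathsf g\cdot\mathsf u+\|\mathsf u\|\,\mathsf h\cdot\Pi_vp\big)/\sqrt N ,
$$

where $\mathsf g,\mathsf h$ are independent standard Gaussian vectors.

Apply this to $\min_{\|p\|=1}p^\top Hp$, using $p^\top B^\top\Lambda Bp\ge\max_{\|\mathsf u\|\le C}(2\mathsf u\cdot Bp-\mathsf u^\top\Lambda^{-1}\mathsf u)$. Set

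$$
s=1-\sqrt{\lambda_k},\qquad \bar e=e(-s),\qquad \tau_\mu=(\Lambda_\mu^{-1}+\bar e)^{-1}.
$$

Bound $2\|\mathsf u\|\,\mathsf h\cdot\Pi_vp/\sqrt N$ below by $-\bar e\|\mathsf u\|^2-(\mathsf h\cdot\Pi_vp)^2/(N\bar e)$, and maximize over $\mathsf u$. The maximizer is bounded. By the law of large numbers, uniformly in $p$, the comparison problem is at least

$$
p^\top D^{-1}p-\bar r+\alpha\mathbb E\tau-\frac{\alpha\mathbb E[\tau b]}{\rho}\frac{(v\cdot p)^2}N-\frac{(\mathsf h\cdot p)^2}{N\bar e}-o(1).\tag{D2}
$$

The vectors $\mathsf h$ and $v$ are asymptotically orthogonal for the form $(D^{-1}-s)^{-1}$. Bessel's inequality and $d\le1$ give

$$
p^\top D^{-1}p\ge s+\frac{(\mathsf h\cdot p)^2}{N\bar e}+\frac{1-s}{\mathbb Ed^2}\frac{(v\cdot p)^2}N-o(1).
$$

Since $\tau\le b/\rho$ and $\lambda_k\le1-s$, these terms absorb both negative squares in (D2). Moreover $\tau\ge b/\rho-(\bar e-\rho)b^2/\rho^2$ and $\bar e-\rho\le s\,\mathbb Ed^2/(1-s)$. So (D2) is at least $s-s\lambda_k/(1-s)-o(1)=\kappa-o(1)$.

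**Determinant.** The matrix $B-G$ has rank one. By the theorem of Silverstein and Bai [17], the spectral law of $D^{-1}+B^\top\Lambda B$ therefore converges to a law $\mathsf n$. For $t>0$, its transform $S(t)=\int(x+t)^{-1}\mathsf n(dx)$ satisfies

$$
S=e\Big(t+\alpha\,\mathbb E\frac\Lambda{1+S\Lambda}\Big).
$$

Put $t(s)=s-\alpha\mathbb E[\Lambda/(1+e(s)\Lambda)]$. Then $S(t(s))=e(s)$ for large $s$.

For $s\ge0$, Cauchy–Schwarz gives $1/e(s)\le1/\rho+s\,\mathbb Ed^2/\rho^2$. The function $\Lambda/(1+e\Lambda)$ is concave in $1/e$, with slope $b^2$ at $e=\rho$. Hence $t(s)\ge-\bar r+(1-\lambda_k)s$. By the first part, $\mathsf n$ is supported in $[\bar r+\kappa,\infty)$. The identity $S(t(s))=e(s)$ thus extends analytically to all $s\ge0$. It follows that

$$
\int\log(x+t(s))\,\mathsf n(dx)=\mathbb E\log(d^{-1}+s)+\alpha\mathbb E\log(1+e(s)\Lambda)-e(s)\big(s-t(s)\big),
$$

because both sides have derivative $e(s)t'(s)$ and equal $\log s+o(1)$ as $s\to\infty$. Set $s=0$. Since the spectrum of $H$ is bounded away from zero, weak convergence gives

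$$
\tfrac1N\log\det H\ge\mathbb E\log d^{-1}+\alpha\mathbb E\log(1+\rho\Lambda)-\rho\bar r-o(1).\tag{D3}
$$

**Density.** Given $v$, the laws of $B$ and $G$ differ only in that $(Bv)_\mu$ has variance $\rho(1-b_\mu)$ instead of $\|v\|^2/N$. On (B4), the density of $(B,v)$ is therefore

$$
p_G(B)\,(2\pi)^{-N/2}\exp\Big\{-\tfrac12v^\top Hv+\tfrac N2\big[\mathbb E\log d^{-1}+\alpha\mathbb E\log(1+\rho\Lambda)-\rho\bar r\big]+o(N)\Big\}.
$$

Together with (D3), this proves (D1). ∎

### 2. The cost of excess overlap

Let $Z(S)=\sum_W\pi(W)e^{-\mathcal E(\Delta_S)}$, with Gibbs average $\langle\cdot\rangle_S$. Define

$$
F_0=\mathbb E[\log Z(G)\,|\,\mathcal F].
$$

This is the free entropy with the residual teacher removed. Its value will not be needed. Under $p_G$, deviations of $\log Z$ of order $N$ are exponentially unlikely, by Gaussian concentration. So w.h.p. $\log Z(G)=F_0+o(N)$. By (D1), the same holds for $\log Z(B)$ in the Gaussian model.

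**Lemma 7.** *For every $\epsilon\in(0,1)$ there is $K=K(\alpha,y,L,\epsilon)$ such that, in the Gaussian model, w.h.p.*

$$
\log Z_x\le F_0-\big(\tfrac\kappa2-C\epsilon\big)\delta^2N .
$$

*Proof.* The cost $\mathcal E$ is $C\sqrt N$-Lipschitz. Convexity of $V$ and smoothness of $U$ give

$$
\mathcal E(\Delta+R)\ge\mathcal E(\Delta)+\nabla\mathcal E(\Delta)\cdot R-C\|R\|^2.\tag{D4}
$$

We split the sum defining $Z_x$ into two parts.

**Configurations with $|\theta|>\epsilon\delta$.** By (D4) and the first expansion in (C1), for large $K$ their contribution is at most

$$
Z(G)\,\big\langle e^{-\eta^\top\nabla\mathcal E(\Delta_G)a}\big\rangle_G\;e^{[C-(K-C)\epsilon]\delta^2N}.
$$

Condition on $G$, with $\|G\|_{\rm op}\le C$. The exponent in the bracket is linear in $(v,\zeta)$, with coefficients of norm at most $C\delta\sqrt N$. So the bracket has mean at most $e^{C\delta^2N}$. Take $K$ to be a large multiple of $1/\epsilon$. By Markov's inequality, this contribution is w.h.p. at most $e^{F_0-\delta^2N}$.

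**Configurations with $|\theta|\le\epsilon\delta$.** Choose $u$ with $|x_u|=\delta$. Then $x_u\,w_u\cdot v\ge(1-\epsilon)\delta^2N$. By (D4) and the second expansion in (C1), the contribution is at most

$$
Z(B)\,e^{(-\kappa+C\epsilon)\delta^2N}\sum_{\varsigma\in\{\pm1\}^y}\Big\langle\exp\big[\kappa x_u\,w_u\cdot v+\epsilon\delta\,\eta^\top\nabla\mathcal E(\Delta_B)\varsigma\big]\Big\rangle_B .
$$

Here $\eta=P(Bv-Gv)$. Given $(B,v)$, the vector $Gv$ is centered Gaussian with covariance $\|v\|^2I/N$. On (B4), integrating it out costs at most $e^{C\epsilon^2\delta^2N}$.

The remaining exponent is linear in $v$. Its coefficient depends only on $(\mathcal F,B,W)$, and has norm at most $(\kappa+C\epsilon)\delta\sqrt N$ when $\|B\|_{\rm op}\le C$. The measure $\langle\cdot\rangle_B$ also depends only on $(\mathcal F,B)$. We may therefore integrate over $v$ using (D1). On the event of Lemma 6, the bracket has mean at most $e^{(\kappa/2+C\epsilon)\delta^2N}$. Markov's inequality completes the proof. ∎

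## Appendix E: Derivation of the barrier

**Proof of Theorem 1.** Choose $c'$ with $c<c'<\frac12(1-\sqrt\lambda)^2$. Next choose $\epsilon$ small, and $K$ as in Lemma 7. Let $x\neq0$ be small, write $\delta=|x|$ for now, and take $k=\lceil\delta^{-1/3}\rceil$.

Geometric convergence of state evolution gives $\sqrt{r_{k+1}-r_k}+\sqrt{q_*-q_k}\le\delta^4$ for small $\delta$. So the excess overlap computed with any fixed $k'\ge k$ is w.h.p. within $\delta^3/2$ of $W^\top v/N$, for all $W$. Let $\chi$ be computed with such a $k'$. For a set of configurations, let $\mathcal Z(\cdot)$ be its unnormalized weight in (1).

*Upper bound near $x$.* If $|\chi-x|\le\delta^3$, then $|\theta|\le C\delta^3$. By (B2) and (C1), $\|AW-\tilde\Delta\|\le C\delta^3\sqrt N$. The penalty is at most $CK\delta^4N$. Since $k^{3/2}\delta^3\le C\delta^{5/2}$, Lemmas 5 and 7 give, w.h.p.,

$$
\log\mathcal Z(|\chi-x|\le\delta^3)\le F_0-\big(\tfrac\kappa2-C\epsilon\big)\delta^2N+CK^3\delta^{5/2}N .
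$$

*Lower bound near $0$.* Given $\mathcal F$, the measure $\langle\cdot\rangle_G$ is independent of the centered vector $v$. W.h.p. it therefore puts mass at least $\frac12$ on configurations with $|W^\top v|\le N^{2/3}$. For these, $\|\Delta_B-\Delta_G\|=o(\sqrt N)$. By (B2),

$$
\log\mathcal Z(|\chi|\le\delta^3)\ge F_0-C\delta^3N .
$$

As $\delta\to0$, $\kappa\to(1-\sqrt\lambda)^2$. So there is $\delta_0\in(0,1)$ such that, for each $x$ with $0<|x|\le\delta_0$ and each large fixed $k'$, w.h.p.

$$
\mathbb G\big(|\chi-x|\le|x|^3\big)\le e^{-c'|x|^2N}\,\mathbb G\big(|\chi|\le\delta_0\big),
$$

and the right side is positive.

Now let $\delta$ be as in the theorem. Cover the shell $\{\delta\le|x|\le\delta_0\}$ by a finite number $n$ of these boxes, and take $k'$ large enough for all of them. Then

$$
\mathbb G(\text{shell})\le ne^{-c'\delta^2N}\big[\mathbb G(\text{shell})+\mathbb G(|\chi|<\delta)\big].
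$$

Rearranging gives (5) and $\mathbb G(|\chi|<\delta)>0$. ∎

**Proof of Corollary 2.** (i) We have $w_u\cdot w^0/N\le\chi_u+\|m^k\|_1/N$, and $\|m^k\|_1/N\to\operatorname{erf}\sqrt{r_k/2}\le R_*$. At every time, the law of the chain is at most $\mathbb G/\mathbb G(\mathcal P)$. To leave $\mathcal P$, the chain must visit the shell. A union bound with (5) gives the claim.

(ii) When $\|A\|_{\rm op}\le C$, the log-weights in (2) are $CN$-Lipschitz in $(\beta,\gamma)$. Applying (5) on a fine finite net bounds the shell along the whole path.

Flipping $w_i^0$ together with column $i$ of $A$ preserves the law of the data and flips only coordinate $i$ of $w^0-m^k$. At $\beta=0$ the students are independent of the data, so $\mathbb E\chi_u^2\le4/N$ and $\mathbb G(\mathcal P)\to1$. At $s=1$, the hypothesis and (i) give $\mathbb G(\mathcal P)\le\frac13$. By continuity, $\mathbb G(\mathcal P)=\frac12$ somewhere in between.

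(iii) The initial law is at most $e^{o(N)}$ times the stationary law, so the same holds at all times. The chain starts in $\mathcal P$ with probability $1-o(1)$, and a flip changes $|\chi|$ by at most $4/N$. By (ii), the shell has stationary weight at most $e^{-c\delta^2N/2}$. A union bound concludes. ∎

## Appendix F: A class without traps above $\alpha_c$

We build an energy whose approximate stationary points all follow the AMP trajectory. Geometrically decreasing weights make the feedback between successive groups of students weak. This device is familiar from energy-based networks [18].

**The recursion.** Choose $k$ with $q_k>1-\epsilon/4$. Put $x^{2t-1}=h^t/b$ and $x^{2t}=m^t$, for a large constant $b$. Eliminating $\omega^t$ from (3) expresses each $x^j$ as

$$
\mathcal T_j(x)=A^\top G_j(Ax^1,\dots,Ax^{j-1})+F_j(x^1,\dots,x^{j-1}),\qquad j\le2k,
$$

where $G_j$ and $F_j$ are Lipschitz functions applied coordinatewise.

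Replace $G_j,F_j$ by smooth bounded approximations, with bounded derivatives and no larger Lipschitz constants. Replace $\mathcal T_j$ by its coordinatewise projection $\bar{\mathcal T}_j$ onto $[-1,1]$. The original iterates converge in $W_2$, and $\|A\|_{\rm op}\le C$. So, for large $b$ and accurate approximations, these changes move $x^{2k}$ by at most $\epsilon\sqrt N/4$ w.h.p. From now on, constants may depend on these choices.

**The class.** Let $x^j$ be the average of a group of $n$ students, so that $y=2kn$. For small $\tau>0$, let $S$ be a smooth, bounded, $1$-Lipschitz function with bounded derivatives, equal to the identity on $[-1/\tau,1/\tau]$. Use the Gibbs weight $e^{-n^2\mathcal H}$, where

$$
\mathcal H(x)=\sum_{j=1}^{2k}\tau^j\Big[\tfrac12\|x^j\|^2-x^j\cdot F_j-S(Ax^j)\cdot G_j\Big].
$$

The first two terms define $\pi$, and the third is a shared cost. This is a $(y,L)$-class with $L$ independent of $N$.

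At most $C\tau^2N$ coordinates of $Ax^j$ exceed $1/\tau$ in modulus, and later groups carry an extra factor $\tau$. Hence, for all configurations,

$$
\nabla_j\mathcal H=\tau^j\big(x^j-\mathcal T_j(x)+R_j\big),\qquad\|R_j\|\le C_1\tau\sqrt N,
$$

with $C_1$ independent of $\tau$ and $n$.

Call a configuration *good* if $\|x^j-\bar{\mathcal T}_j(x)\|\le2C_1\tau\sqrt N$ for all $j$. Fix $\tau$ small. By induction on $j$, every good configuration then satisfies $\|x^{2k}-m^k\|\le\epsilon\sqrt N/2$. So some student in the last group has overlap at least $1-\epsilon$.

**The dynamics.** A flip changes one $x_i^j$ by $\pm2/n$. Write $p_i^j=\partial\mathcal H/\partial x_i^j$. Among the flips at site $i$ of group $j$, a fraction $(1+x_i^j\operatorname{sign}p_i^j)/2$ changes $\mathcal H$ by at most $-2|p_i^j|/n+C_\tau/n^2$. An uphill proposal contributes at most $1/n^2$ to the expected change. Thus the drift of $\mathcal H$ per step is at most

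$$
-\frac1{2knN}\sum_{i,j}\big(|p_i^j|+p_i^jx_i^j\big)+\frac{C_\tau}{n^2}.
$$

Every summand is nonnegative. For each $j$,

$$
\sum_i\big(|p_i^j|+p_i^jx_i^j\big)\ge\nabla_j\mathcal H\cdot(x^j-\bar{\mathcal T}_j)\ge\tau^j\,\|x^j-\bar{\mathcal T}_j\|\,\big(\|x^j-\bar{\mathcal T}_j\|-\|R_j\|\big).
$$

Outside the good set, the total is therefore at least $2C_1^2\tau^{2k+2}N$. For large fixed $n$, the drift there is at most a negative constant independent of $N$. The range of $\mathcal H$ is $O(N)$. By optional stopping, the good set is reached in $O(N)$ expected steps from every initial configuration. This proves Theorem 3. ∎
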